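\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Stable Deblurring with Stationary, Finitely Dependent Manifold Priors:
The Passband Need Only Exceed the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
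A blur that removes a band of frequencies can be inverted only with the help of a prior. In this article, we ask how much of the spectrum a prior can replace. Our priors are stationary, finitely dependent random images with values in $[0,1]$, whose patches have densities on countably many real-analytic manifolds. They include convolutional generators with stride one, piecewise analytic activations, and i.i.d.\ latent variables having a density. Let $D$ be the number of degrees of freedom per pixel. We prove that, for every summable kernel passing a fraction of the frequencies larger than $D$, the error per pixel of the posterior mean tends to zero as the noise vanishes and the image grows, with no relation required between the two limits. The passband may have any shape and location. No convergence rate is obtained. The threshold is sharp for generators with finitely many affine pieces, such as ReLU networks, whose latent variables have a bounded density and finite variance: below $D$, even noiseless data leave a positive error. Finally, for a known nonconstant prior and a normalized kernel with connected passband, one infinite blurred image determines the kernel up to translation, so no finder pattern is needed.
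\end{abstract}

\section{Introduction}

To deblur an image is to restore information that the imaging system has damped or removed. What has been removed must come from prior knowledge, and it is an old question in the maximum entropy literature how much can be regained in this way \cite{DJHS}.

Rioux, Choksi, Hoheisel, Mar\'echal and Scarvelis \cite{MEM} place the prior at the centre of the problem. Given a probability measure $\mu$ on images, a convolution matrix $C$ and data $b$, their \emph{maximum entropy on the mean} (MEM) estimate is the mean of the measure $\rho$ minimizing
\begin{equation}\label{eq:mem}
\cK(\rho,\mu)+\frac{\alpha}{2}\norm{b-C\,\E_\rho[X]}^2,
\end{equation}
where $\cK$ is the Kullback--Leibler divergence. They find that this copes with large blurs, and they prove that the estimate is Lipschitz in $b$ with constant $2/\sigma_{\min}(C)$. That bound does not see the prior, and it says nothing about a band-limited blur. They also propose taking $\mu$ from a generative network, in the hope of estimating the kernel without the known finder pattern on which their blind method relies. Two questions result. How severe a blur can a generative prior undo in the presence of noise? Can such a prior replace the finder pattern?

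\medskip

In this article we study both questions for stationary priors with a finite range of dependence. The estimator is the mean of the minimizer of
\begin{equation}\label{eq:gibbs}
\cK(\rho,\mu)+\frac{\alpha}{2}\,\E_\rho\norm{b-CX}^2 .
\end{equation}
This differs from \eqref{eq:mem} by a variance term, which cannot be dropped (Section \ref{sec:role}). For Gaussian noise of level $\sigma$ and $\alpha=\sigma^{-2}$, the minimizer is the posterior distribution.

Let us describe the setting. The image $X\in[0,1]^{\Z^2}$ is stationary and finitely dependent, and each finite patch has a density on a countable union of real-analytic manifolds. We call its law a \emph{manifold prior}. The main example is a convolutional generator
\begin{equation}\label{eq:gen}
X_i=g\big((W_{i+j})_{j\in\{-r_0,\dots,r_0\}^2}\big),
\end{equation}
where the $W_i\in\R^m$ are i.i.d.\ with a density, and $g$ is piecewise analytic with values in $[0,1]$. The \emph{dimension} $D\in[0,1]$ of the prior is the expected dimension per pixel of the manifold on which a large patch lies. For \eqref{eq:gen}, it is the rank per pixel of the Jacobian of the generator.

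The data are $b=c*X+\sigma Z$, where $c\in\ell^1(\Z^2)$ is real and $Z$ is independent standard Gaussian white noise. The \emph{passband} is $S=\{\xi:\widehat c(\xi)\neq0\}$, and $|S|$ is the fraction of all frequencies that it contains. Let $\cE_n(\sigma)$ be the mean square error per pixel of the posterior mean, when $b$ is observed and $X$ is estimated on an $n\times n$ square. Our main result, Theorem \ref{thm:main}, states that for every manifold prior and every such kernel
\begin{equation}\label{eq:headline}
|S|>D\quad\Longrightarrow\quad \lim_{n\to\infty,\ \sigma\to0}\cE_n(\sigma)=0 .
\end{equation}
Theorem \ref{thm:converse} is a converse for generators with finitely many affine pieces, whose latent variables have a bounded density and finite variance. For these, $|S|<D$ implies $\inf_{n,\sigma}\cE_n(\sigma)>0$.

Three comments on the role of noise are in order.
\begin{itemize}
\item The limit in \eqref{eq:headline} is a joint one. The noise that can be tolerated does not shrink as the image grows. This is much stronger than uniqueness for noiseless finite images, which is compatible with exponentially poor conditioning.
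\item The noise need not be Gaussian or independent of the image. A Lipschitz sliding-window estimator withstands any perturbation of small mean square.
\item For blurs that are not band-limited, the relevant ratio is $\sigma/\inf_U|\widehat c\,|$, where $U$ is any fixed open set of frequencies with $|U|>D$. This takes the place of $\sigma/\sigma_{\min}(C)$. The dependence on the ratio is qualitative: we prove no rate.
\end{itemize}

As for the second question, Theorem \ref{thm:blind} shows that one infinite blurred image determines $c$ up to translation. Here the prior is known and nonconstant, $\sum_ic_i=1$, and $S$ is connected. Under these conditions, blind deblurring is possible whenever $|S|>D$.

The article is arranged as follows. After reviewing earlier work, we define manifold priors in Section \ref{sec:prelim}. Section \ref{sec:tri} contains the linear estimate on which the argument rests, and Section \ref{sec:stab} proves the main theorem. The converse is in Section \ref{sec:conv} and kernel estimation is in Section \ref{sec:blind}. Section \ref{sec:role} discusses the hypotheses, and we close with a short conclusion.

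\subsection{Current Results}

That the dimension of a prior should be the critical number of measurements is known for \emph{random} or \emph{generic} measurements. Wu and Verd\'u \cite{WV} proved it, with error proportional to the noise, for Gaussian matrices and i.i.d.\ signals whose law mixes a discrete and an absolutely continuous part. Donoho, Javanmard and Montanari \cite{DJM} reached the same threshold efficiently with spatially coupled random matrices. There are related results for mixing processes \cite{JP}, for rectifiable random vectors \cite{ABDKR} and, up to logarithmic factors, for generative networks \cite{BJPD}. All of these use the freedom to choose the matrix. A blur offers no such freedom, and its columns are highly coherent.

For band-limited blurs, stability is well understood for spikes that are separated or regularly spread \cite{CFG,Moitra,MC}. Binary images of suitable sizes are determined by few exact Fourier coefficients \cite{LMT}. Later work on MEM has treated its algorithms \cite{VCGHS} and the replacement of the prior by samples \cite{KRCH}. We know of no published result that reaches the dimension threshold, uniformly in the image size, for a deterministic blur and a nonlinear prior with dependent pixels.

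Several ideas in the proof are borrowed. Lemma \ref{lem:cert} begins with a dimension count in the spirit of Landau \cite{Landau}. Theorem \ref{thm:tri} combines degeneration to leading terms, familiar from Gr\"obner bases \cite{Eisenbud}, with the Jensen inequality of prediction theory \cite{HL,Arveson}. The scale-by-scale entropy count follows Hochman and Shmerkin \cite{HS}. It is classical that a finite-valued process with a spectral gap is determined by its past (see \cite{BSW}), and Lemma \ref{lem:zero} is a relative version of this fact. The final step adapts the disjointness of independent and zero-entropy processes \cite{Furstenberg}. Kernel identification uses higher-order spectra, as in \cite{LR}.

\section{Preliminaries}\label{sec:prelim}

We write $Q_n=\{1,\dots,n\}^2$ and $N=n^2$. Distances in $\Z^2$ are taken in the maximum norm. Vectors indexed by a subset of $\Z^2$ are extended by zero, $\norm{\cdot}$ is the $\ell^2$ norm, and $C$ is convolution with $c$. For $U\subseteq\T^2=(\R/2\pi\Z)^2$, we denote by $|U|$ its normalized measure and by $P_U$ the orthogonal projection of $\ell^2(\Z^2)$ onto the sequences with spectrum in $U$. Shannon entropy is denoted by $\Ent$.

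For a linear map $L$ on a finite-dimensional Euclidean space, $\nu_t(L)$ is the number of its singular values that are at most $t$. Equivalently, it is the largest dimension of a subspace on which $\norm{Lv}\le t\norm v$. Since $\int e^{-\pi\norm x^2}dx=1$, in every dimension
\begin{equation}\label{eq:vol}
\text{a ball of radius $R$ has volume at most } e^{\pi R^2}.
\end{equation}

We order $\Z^2$ lexicographically. A vector $f$ \emph{starts at} $j$ if $f(j)=1$ and $f(i)=0$ for $i<j$. For a finite set $B$ and a subspace $F\subseteq\R^B$, the \emph{pivots} $\piv F$ are the points at which some vector of $F$ starts. There are $\dim F$ of them, and the reduced echelon basis of $F$ has one vector starting at each.

A random field is \emph{finitely dependent}, with range $r$, if its restrictions to any two sets at distance greater than $r$ are independent. Its tail $\sigma$-field is then independent of every finite patch, and hence trivial. The \emph{density} of a stationary random set $\Lambda\subseteq\Z^2$ is $\Prob(0\in\Lambda)$.

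Manifolds are connected, embedded and real analytic, and points are allowed. A probability measure on a Euclidean space is \emph{stratified} if it is a countable sum of measures, each absolutely continuous with respect to the volume of some manifold, called a stratum. We assign to a point $x$ the stratum $V(x)$ of least dimension that contains it, breaking ties by a fixed enumeration. The restriction of the measure to $\{x:V(x)=V\}$ is then absolutely continuous on $V$.

A \emph{manifold prior} is the law of a stationary, finitely dependent field $X\in[0,1]^{\Z^2}$ such that $X_A$ has a stratified law for every finite $A$. We use the same strata for all translates of $A$, and we set
\[
\kappa(A)=\E\dim V(X_A),\qquad D=\inf_n\kappa(Q_n)/n^2 .
\]
A function is \emph{piecewise analytic} if its domain is a countable union of Borel sets, on each of which it agrees with a function analytic on an open superset. This class is closed under composition. It contains affine maps, ReLU, $\tanh$, maxima, thresholds and clipping.

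\begin{lemma}\label{lem:dim}
(i) For a manifold prior, let $[X_A]_\delta$ be the cube of the grid of mesh $\delta$ that contains $X_A$. Then $\Ent([X_A]_\delta)=(\kappa(A)+o(1))\log(1/\delta)$ as $\delta\to0$. Consequently $\kappa$ is monotone, subadditive, and additive over sets at mutual distance greater than $r$. Moreover, $\kappa(Q_n)/N\to D$.

(ii) The generator \eqref{eq:gen} defines a manifold prior, and $\kappa(A)$ is the expected rank of the Jacobian of the analytic piece of $W\mapsto X_A$ that is in use.
\end{lemma}

\begin{proof}
(i) This is R\'enyi's computation \cite{Renyi}. Apart from a remainder of mass at most $\epsilon$, the law is a finite sum of measures with bounded densities on compact subsets of strata. Such a measure on a $k$-dimensional stratum charges $O(\delta^{-k})$ cubes, each with mass $O(\delta^k)$. After normalization, its entropy is therefore $k\log(1/\delta)+O(1)$. The remainder contributes at most $\epsilon|A|\log(1/\delta)+O(1)$. The entropy of a finite mixture is within $O(1)$ of the average entropy of its parts, so the formula follows. The properties of $\kappa$ are inherited from entropy, and the limit follows from subadditivity.

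(ii) Stationarity and finite dependence are clear, and $W\mapsto X_A$ is piecewise analytic. An analytic map on a connected open set has constant rank off a relatively closed null set. Off that set, by the constant rank theorem, it is locally a coordinate projection onto a manifold whose dimension is the rank. Such a projection preserves absolute continuity.
\end{proof}

\begin{remark}
Finitely dependent stationary barcodes have $D=0$. If the pixels are i.i.d., with an absolutely continuous part of mass $p$ and the remaining mass on atoms, then $D=p$. A dead leaves image with bounded leaves, whose independent grey levels have a density, is a manifold prior in which $D$ is the number of visible leaves per pixel.
\end{remark}

\section{A Triangular Estimate for the Blur Operator}\label{sec:tri}

Throughout this section and the next we assume $|S|>D$. Since $S$ is open, we may fix an open set $U$ with $|U|>D$, an open ball $O$ centred at the origin, and $s>0$ such that
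\begin{equation}\label{eq:slack}
|\widehat c\,|\ge s\quad\text{on } U+O+O .
\end{equation}
A random set is \emph{admissible} if it has the form $\Lambda_1\cup\Lambda_2$, where $\Lambda_1$ and $\Lambda_2$ are jointly stationary, each is finitely dependent, and their densities are less than $|U|$ and $|O|$ respectively. Nothing else is assumed about their joint law.

We first construct band-limited sequences that single out one point of a random set.

\begin{lemma}\label{lem:cert}
Let $U'\subseteq\T^2$ be open, and let $\Lambda$ be a stationary, finitely dependent random set of density $p<|U'|$. Almost surely there is $h\in\ell^2(\Z^2)$, with spectrum in a compact subset of $U'$, such that $h(0)=1$ and $h=0$ on $\Lambda\setminus\{0\}$.
\end{lemma}

\begin{proof}
Take a compact $U_0\subseteq U'$ with $|U_0|>p$. Let $P=P_{U_0}$, and write $\Lambda$ also for multiplication by its indicator. For polynomials $A$ in $P$ and $\Lambda$, put $\tau(A)=\E\ip{A\delta_0}{\delta_0}$. Stationarity gives $\tau(AA')=\tau(A'A)$. With $\phi_k(y)=1-(1-y)^k$, it follows that
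\[
\tau\big((P-P\Lambda P)^k\big)=|U_0|-\tau\big(\phi_k(P\Lambda P)\big)=|U_0|-\tau\big(\phi_k(\Lambda P\Lambda)\big)\ge|U_0|-p .
\]
As $k\to\infty$, the operator $(P-P\Lambda P)^k$ converges strongly to the projection onto the sequences that have spectrum in $U_0$ and vanish on $\Lambda$. So, with positive probability, one such sequence is nonzero at $0$.

Consider the event that some $f\in\ell^2$ with spectrum in $U_0$ has $f(0)=1$ and vanishes at all but finitely many points of $\Lambda$. This is a tail event of positive probability, so it has probability one. For each of the finitely many $j\in\Lambda\setminus\{0\}$ with $f(j)\ne0$, multiply $f(x)$ by
\[
\frac{e^{\mathrm i\theta_j\cdot x}-e^{\mathrm i\theta_j\cdot j}}{1-e^{\mathrm i\theta_j\cdot j}},\qquad\text{where } e^{\mathrm i\theta_j\cdot j}\neq1 .
\]
If the $\theta_j$ are small enough, the spectrum stays in a compact subset of $U'$.
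\end{proof}

The next theorem says that the blur is almost injective on any bounded triangular family whose starting points form an admissible set. The remaining entries are arbitrary.

\begin{theorem}\label{thm:tri}
Let $\Lambda$ be admissible and $K\ge1$. There is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, that has the following property. Let $J$ be a random matrix with columns $(f_j)_{j\in\Lambda'}$, where $\Lambda'\subseteq\Lambda\cap Q_n$ and each $f_j$ is finitely supported, starts at $j$ and has norm at most $K$. Then, however $J$ depends on $\Lambda$,
\[
\E\,\nu_t(CJ)\le\omega(t)N .
\]
\end{theorem}

\begin{proof}
Let $P=P_{U+O}$ and $u=(t/s)^2$. We may assume $u<1/2$. Let $m_j$ be the least norm of a sequence with spectrum in $U+O$ that equals $1$ at $j$ and vanishes on $\Lambda\setminus\{j\}$. For $j=0$, the product of the sequences given by Lemma \ref{lem:cert} for $(\Lambda_1,U)$ and $(\Lambda_2,O)$ is one such sequence. Hence $1\le m_j<\infty$ almost surely, and the $m_j$ are identically distributed.

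Let $J_0$ be the matrix with columns $\delta_j$, $j\in\Lambda'$. Pairing $J_0v$ with the minimizing sequence gives $|v_j|\le m_j\norm{PJ_0v}$. Thus the quadratic form of $uI+J_0^*PJ_0$ is at least $\max(u,m_j^{-2})|v_j|^2$ for each $j$. The determinant is a product of successive Schur complements, so
\begin{equation}\label{eq:det0}
\log\det(uI+J_0^*PJ_0)\ge-\Xi,\qquad \Xi=\sum_{j\in Q_n}\min\{\log(1/u),\,2\log m_j\}.
\end{equation}

We now deform $J$ into $J_0$. For $z=(z_1,z_2)$, let $J_z$ have entries $f_j(i)z_1^{i_1-j_1}z_2^{i_2-j_2}$, and put
\[
\varphi(z)=\log\det(uI+J_z^*PJ_z).
\]
Because $f_j$ starts at $j$, the matrix $J_z$ is a polynomial in $z_1$ when $|z_2|=1$. At $z_1=0$ it is a polynomial in $z_2$, with constant term $J_0$. In both cases $\varphi$ is subharmonic in the free variable, since the Cauchy--Binet formula expresses the determinant as a sum of squared moduli of polynomials. Two applications of the submean inequality, together with \eqref{eq:det0}, give
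\begin{equation}\label{eq:jensen}
\int_{\T^2}\varphi(e^{\mathrm i\theta_1},e^{\mathrm i\theta_2})\,d\theta\ge-\Xi ,
\end{equation}
where $d\theta$ is normalized.

On the torus, $J_z$ is obtained from $J$ by unitary modulations on both sides. The integrand therefore equals $\log\det(uI+J^*P_{U+O-\theta}J)$. Since $\log(u+\lambda)\le\lambda$ and $J^*J$ has trace at most $K^2N$, it never exceeds $K^2N$. For $\theta\in O$, condition \eqref{eq:slack} gives $P_{U+O-\theta}\le s^{-2}C^*C$. At least $\nu_t(CJ)$ eigenvalues of $J^*P_{U+O-\theta}J$ are then at most $u$, and the integrand is at most $K^2N+\nu_t(CJ)\log(2u)$. Hence \eqref{eq:jensen} yields
\[
|O|\,\nu_t(CJ)\log\frac1{2u}\le K^2N+\Xi .
\]
Finally, $\E\,\Xi/(N\log(1/u))$ does not depend on $n$, and it tends to zero with $u$ by dominated convergence.
\end{proof}

\section{Stability Analysis for Deconvolution}\label{sec:stab}

Recall that $b=c*X+\sigma Z$ and
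\[
\cE_n(\sigma)=\frac1N\,\E\norm{X_{Q_n}-\E[X_{Q_n}\mid b_{Q_n}]}^2 .
\]

\begin{theorem}\label{thm:main}
Let $X$ have a manifold prior of dimension $D$.
\begin{enumerate}
\item[(a)] Let $c\in\ell^1(\Z^2)$ have a passband of measure $|S|>D$. For every $\epsilon>0$ there are a finite window $A$ and a Lipschitz function $\Phi:\R^A\to[0,1]$ such that $\E\,|X_0-\Phi((c*X)_A)|^2\le\epsilon^2$.
\item[(b)] For such $c$, add to $(c*X)_{Q_n}$ any random noise of expected squared norm at most $\sigma^2N$. Sliding $\Phi$ over the data gives a root mean square error per pixel of at most $\epsilon+K_\epsilon(\sigma+n^{-1/2})$, where $K_\epsilon$ does not depend on $n$ or $\sigma$. In particular, $\cE_n(\sigma)\to0$ as $n\to\infty$ and $\sigma\to0$ jointly.
\item[(c)] Let $U'\subseteq\T^2$ be open with $|U'|>D$. There is a function $\omega'$, depending only on the prior and $U'$ and tending to zero at zero, such that every $c\in\ell^1(\Z^2)$ with $\inf_{U'}|\widehat c\,|>0$ satisfies
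\[
\limsup_{n\to\infty}\cE_n(\sigma)\le\omega'\Big(\sigma\big/\inf_{U'}|\widehat c\,|\Big).
\]
\end{enumerate}
\end{theorem}

We deduce this from a uniqueness statement for infinite images.

\begin{theorem}\label{thm:unique}
Let $X$ and $X'$ be jointly stationary, each with the same manifold prior of dimension $D$. If $|S|>D$ and $c*X=c*X'$ almost surely, then $X=X'$ almost surely.
\end{theorem}

The proof proceeds through a series of lemmas. Fix such a pair and put $e=X-X'$. We first show that the manifolds through corresponding patches of $X$ and $X'$ are local translates of each other. This makes $e$ essentially finite valued, modulo a subspace on which the blur is almost injective. We then show that this finite-valued part has no entropy. The difference $e$ is thus too simple to be correlated with either image, and so it vanishes.

\subsection{Decomposition into Blocks}

A periodic grid of blocks would not be finitely dependent, so we use a random partition of the kind in \cite{LS}. Give the points of $\Z^2$ i.i.d.\ uniform marks, independent of $(X,X')$, and fix an integer $q>r$. The \emph{centre} of a pixel is the point of largest mark within distance $q$. A pixel is \emph{interior} if all pixels within distance $r$ of it share its centre. A \emph{block} is a nonempty set consisting of all the interior pixels with a given centre. Let $G$ be the set of non-interior pixels.

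Blocks have at most $(2q+1)^2$ pixels and finitely many shapes. Distinct blocks are at distance greater than $r$, so the patches $X_B$ are independent given the marks. A pixel is interior whenever the largest mark within distance $q+r$ lies within distance $q-r$. Hence the density of $G$ tends to zero as $q\to\infty$. We fix $q$ and $\eta>0$ such that
\begin{equation}\label{eq:budget}
\Prob(0\in G)+D+3\eta<|U| .
\end{equation}
Using independent coins attached to the centres, we declare each block \emph{selected} with probability $\eta$.

All objects attached to blocks below are defined by translation-equivariant rules. For bounded numbers $a_B$ defined in this way, $N^{-1}\E\sum_{B\subseteq Q_n}a_B$ converges, and we call the limit their density. If $a_B\ge0$ has density zero, then almost surely every $a_B$ vanishes.

Let $T_B$ be the tangent space of $V(X_B)$ at $X_B$, and define $T'_B$ in the same way from $X'_B$. By Lemma \ref{lem:dim}, $\sum_{B\subseteq Q_n}\kappa(B)\le\kappa(Q_n)$. So the common density $D_0$ of $\dim T_B$ and $\dim T'_B$ is at most $D$. The set
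\[
\Lambda_*=G\ \cup\ \bigcup_B\piv T_B\ \cup\bigcup_{B\text{ selected}}B
\]
is stationary and finitely dependent. By \eqref{eq:budget}, its density is less than $|U|-2\eta$.

Let $e^n$ be the restriction of $e$ to the union of $G\cap Q_n$ and the blocks contained in $Q_n$. Then
\begin{equation}\label{eq:small}
\norm{e^n}\le\sqrt N,\qquad\norm{Ce^n}=o(\sqrt N),
\end{equation}
with a deterministic $o(\cdot)$. Indeed, write $c=c'+c''$ with $c'$ finitely supported and $\norm{c''}_1\le\epsilon$. Apart from $O(n)$ pixels near the boundary, $c'*e^n$ vanishes outside $Q_n$ and equals $c'*e=-c''*e$ inside it. Hence $\norm{Ce^n}\le2\epsilon\sqrt N+O(\sqrt n)$.

For a family of spaces $F_B$ indexed by the blocks, we write
\[
F^n=\R^{G\cap Q_n}\oplus\bigoplus_{B\subseteq Q_n}F_B .
\]

\begin{lemma}\label{lem:block}
Let $F_B\subseteq\R^B$ be subspaces such that $G\cup\bigcup_B\piv F_B$ lies in an admissible set. Then
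\[
\lim_{t\to0}\limsup_{n\to\infty}N^{-1}\E\,\nu_t(C|_{F^n})=0 .
\]
\end{lemma}

\begin{proof}
Discard the blocks in which the echelon basis of $F_B$ has a vector of norm greater than $K$. The expected dimension lost, divided by $N$, tends to zero as $K\to\infty$, uniformly in $n$. The remaining basis vectors, together with the $\delta_j$ for $j\in G\cap Q_n$, form a block diagonal matrix $J$ of norm at most $K'=(2q+1)K$. The restriction of $C$ to the range of $J$ has at most $\nu_{K't}(CJ)$ singular values not exceeding $t$. Now apply Theorem \ref{thm:tri}.
\end{proof}

\subsection{The Two Manifolds Are Translates}

The joint law of $(X_B,X'_B)$ need not be stratified, but it has a smallest analytic carrier in the following sense. Fix a shape $B$, and restrict the law to the event $V(X_B)=V$, $V(X'_B)=V'$. For $k=0,1,\dots$ in turn, choose countably many $k$-dimensional manifolds in $V\times V'$ that capture the largest possible part of the mass still unassigned. This assigns to almost every pair a manifold $M\subseteq V\times V'$ containing it. The mass assigned to $M$ charges no manifold in $V\times V'$ of smaller dimension.

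Let $\Theta_B\subseteq T_B\times T'_B$ be the tangent space of $M$ at $(X_B,X'_B)$. Define
\[
L\big(y,(v_B,v'_B)_B\big)=C\Big(y+\sum_{B\subseteq Q_n}(v_B-v'_B)\Big),\qquad y\in\R^{G\cap Q_n},\quad v_B,v_B'\in\R^B .
\]
The restriction of $L$ to $\Theta^n$ linearizes the equation $c*e=0$. Since the pair has at least as many degrees of freedom as $X$, this linearization must have a large approximate kernel.

\begin{lemma}\label{lem:scales}
For every $t>0$, we have $\liminf_{n\to\infty}N^{-1}\E\,\nu_t(L|_{\Theta^n})\ge D_0$.
\end{lemma}

\begin{proof}
All entropies in this proof are conditional on the marks. The vector
\[
\Psi=\big(e_{G\cap Q_n},(X_B,X'_B)_{B\subseteq Q_n}\big)
\]
has at most $2N$ coordinates, all in $[-1,1]$, and $L\Psi=Ce^n$. Fix an integer $k\ge3$, and let $\Psi^j$ be the $k$-adic cube of side $k^{-j}$ containing $\Psi$. We claim that, for $j\ge j_0(k)$ and $n\ge n_0(j,k)$,
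\begin{equation}\label{eq:incr}
\Ent(\Psi^{j+1}\mid\Psi^j)\le\E\,\nu_t(L|_{\Theta^n})\log k+K_tN ,
\end{equation}
where $K_t$ depends only on $t$ and $\norm c_1$.

For each shape, choose finitely many disjoint compact sets, on each of which the assigned manifold $M$ is constant, that carry mass at least $1-1/\log k$. Call a block regular if $(X_B,X'_B)$ lies in one of them. Let $j$ be large. Two points of these sets that share a cube of side $k^{-j}$ then lie in the same set. Their difference is within $O(k^{-2j})$, and hence within $k^{-j-1}$, of the tangent space at either point.

In addition to $\Psi^j$, reveal which blocks are irregular, and reveal their cubes of side $k^{-j-1}$. This costs entropy at most $N\log2+2N$. Among the values of $\Psi$ that satisfy \eqref{eq:small} and are compatible with the revealed information, take one, $\Psi_*$, for which $\nu=\nu_t(L|_{\Theta^n})$ is least. Let $\Theta^n_*$ be its tangent space. For any other such value, the vector $v=k^j(\Psi-\Psi_*)$ satisfies
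\[
\norm v\le\sqrt{2N},\qquad\operatorname{dist}(v,\Theta^n_*)\le\sqrt{2N}/k,\qquad\norm{Lv}\le\sqrt N/k .
\]
The last bound holds for large $n$ by \eqref{eq:small}. Since $\norm L\le2\norm c_1$, the vector $v$ is within $O_t(\sqrt N/k)$ of a ball of radius $\sqrt{2N}$ in a fixed space of dimension $\nu$. This space is spanned by the singular vectors of $L|_{\Theta^n_*}$ with singular values at most $t$.

That ball is covered by $(3k)^\nu$ balls of radius $\sqrt{2N}/k$. By \eqref{eq:vol}, a ball of radius $O_t(\sqrt N/k)$ meets at most $e^{O_t(N)}$ cubes of a grid of mesh $1/k$. So at most $k^\nu e^{O_t(N)}$ values of $\Psi^{j+1}$ remain possible, which proves \eqref{eq:incr}.

Sum \eqref{eq:incr} over $j_0\le j<l$ and let $n\to\infty$. With $\lambda$ denoting the lower limit in the statement,
\[
\liminf_nN^{-1}\Ent(\Psi^l)\le2\log(2k^{j_0}+1)+l(\lambda\log k+K_t).
\]
On the other hand, $\Psi^l$ determines the cubes of the independent patches $X_B$. By Lemma \ref{lem:dim}, the left side is therefore at least $(D_0-o(1))\,l\log k$ as $l\to\infty$. Hence $D_0\le\lambda+K_t/\log k$, and we let $k\to\infty$.
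\end{proof}

\begin{lemma}\label{lem:tangent}
Almost surely, every block satisfies $T_B=T'_B$ and $\Theta_B\supseteq\{(v,v):v\in T_B\}$.
\end{lemma}

\begin{proof}
Let $\vartheta(v,v')=v-v'$. Suppose that $\Sigma_B\supseteq\Theta_B$ are subspaces of $\R^B\times\R^B$, and that $F_B\subseteq\vartheta(\Sigma_B)$ are subspaces with pivots in $\Lambda_*$. We claim that
\begin{equation}\label{eq:count}
\dim\Sigma_B-\dim F_B\ \text{ has density at least }D_0 .
\end{equation}
Lift $F_B$ to $\Sigma_B$ by the pseudoinverse of $\vartheta|_{\Sigma_B}$, and use the identity on $G$. Discard from $F^n$ the blocks where the lift has norm greater than $K\ge1$. After removing at most $\nu_{Kt}(C|_{F^n})$ further dimensions, we obtain a subspace on which $\norm{Cv}>Kt\norm v$ for $v\ne0$. Nonzero vectors $w$ in its lift satisfy $\norm{Lw}>t\norm w$. Therefore
\[
\nu_t(L|_{\Theta^n})\le\dim\Sigma^n-\dim F^n+(\text{dimension discarded})+\nu_{Kt}(C|_{F^n}).
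\]
Take expectations, divide by $N$, and let $n\to\infty$, $t\to0$ and $K\to\infty$, in this order. Lemmas \ref{lem:block} and \ref{lem:scales} give \eqref{eq:count}.

First take $\Sigma_B=T_B\times T'_B$, with $F_B=T_B+T'_B$ on selected blocks and $F_B=T_B$ on the others. The density in \eqref{eq:count} is then $D_0$ minus $\eta$ times the density of $\dim(T_B+T'_B)-\dim T_B$. Hence $T'_B\subseteq T_B$. Equality follows because the two dimensions have the same density.

Next take $\Sigma_B=\Theta_B$ and $F_B=\vartheta(\Theta_B)$, which we now know to lie in $T_B$. By \eqref{eq:count}, the dimension of the kernel of $\vartheta|_{\Theta_B}$ has density at least $D_0$. This kernel is contained in $\{(v,v):v\in T_B\}$, whose dimension has density $D_0$. So the two spaces coincide.
\end{proof}

For a stratum $V$, put $\Lin V=\bigcap_{x\in V}T_xV$. By analyticity, the intersection over any nonempty open subset of $V$ gives the same space.

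\begin{lemma}\label{lem:cosets}
Fix a shape $B$, strata $V,V'$, and compact sets $\Omega\subseteq V$ and $\Omega'\subseteq V'$. There are finitely many cosets of $\Lin V$ whose union almost surely contains $e_B$ on the event that $X_B\in\Omega$, $X'_B\in\Omega'$, $V(X_B)=V$ and $V(X'_B)=V'$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tangent}, we may assume $\dim V=\dim V'$. Let $M\subseteq V\times V'$ be one of the manifolds to which positive mass is assigned. The condition
\[
T_{(x,x')}M\supseteq\{(v,v):v\in T_xV\}
\]
is the vanishing of an analytic function on $M$. The zero set of a nonzero analytic function lies in countably many manifolds of smaller dimension, and these carry none of the mass assigned to $M$. By Lemma \ref{lem:tangent}, the condition therefore holds on all of $M$.

Thus, if $v(x)$ is a local vector field on $V$, then $(v(x),v(x))$ is tangent to $M$, and its flow preserves $x-x'$. Composing the flows of coordinate fields, we find that translation by $x'-x$ carries a neighbourhood of $x$ in $V$ onto a neighbourhood of $x'$ in $V'$. Call a pair $(x,x')$ with this property \emph{matching}.

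Suppose that matching pairs $(x_l,x'_l)\in\Omega\times\Omega'$ have differences in pairwise distinct cosets of $\Lin V$. Pass to a convergent subsequence, and translate $V$ and $V'$ so that both limits are $0$. Then $d_l=x_l-x'_l\to0$, and $T_0V=T_0V'$ by continuity. Near $0$, both manifolds are graphs of analytic functions over a ball in this common tangent space. Analytic continuation extends each matching to a neighbourhood of $0$ that does not depend on $l$. Letting $l\to\infty$ shows that the two graphs agree near $0$. So there is a neighbourhood $V_1$ of $0$ in $V$ with $V_1-d_l\subseteq V$ for large $l$.

Write $d_l=a_l+a'_l$ with $a_l\in\Lin V$ and $a'_l\perp\Lin V$. We may assume that $a'_l\neq0$ and that $a'_l/\norm{a'_l}$ converges to a unit vector $a'$. Let $y\in V_1$. Constant vector fields in $\Lin V$ are tangent to $V$, so $y+a_l\in V_1$ for large $l$, and hence $y-a'_l\in V$. It follows that $a'\in T_yV$ for every $y\in V_1$. Then $a'\in\Lin V$, a contradiction.
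\end{proof}

\subsection{The Difference Has No Entropy}

Fix $0<\epsilon<\min\{\eta,|O|,1/2\}$. For each shape choose a set $\Omega_B$ with $\Prob(X_B\notin\Omega_B)\le\epsilon$ that is a finite union of compact sets on each of which $V(\cdot)$ is constant. Put
\[
F_B=\begin{cases}\R^B&\text{if $B$ is selected, or $X_B\notin\Omega_B$, or $X'_B\notin\Omega_B$,}\\ \Lin V(X_B)&\text{otherwise.}\end{cases}
\]
Let $\Lambda_0$ contain each pixel with probability $\eta$, independently of the other pixels and of everything else. The set
\begin{equation}\label{eq:Lambda}
\Lambda=\Big(\Lambda_*\cup\Lambda_0\cup\bigcup_{X_B\notin\Omega_B}B\Big)\ \cup\ \bigcup_{X'_B\notin\Omega_B}B
\end{equation}
is admissible, and it contains $G$ and the pivots of all the $F_B$.

Let $R$ be the reduction modulo $F^n$: the vector $Rv$ is the unique element of $v+F^n$ that vanishes on the pivots of $F^n$. Only finitely many spaces $F_B$ occur, so the echelon bases and the norm of $R$ are bounded independently of $n$. By Lemma \ref{lem:cosets}, the coordinates of
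\[
w=Re^n
\]
lie in a finite set that does not depend on $n$. Let $\cG$ be the $\sigma$-field generated by the marks, the selection and $F^n$.

\begin{lemma}\label{lem:zero}
We have $\Ent(w\mid\cG)=o(N)$.
\end{lemma}

\begin{proof}
For $j\in Q_n$, consider the martingale difference
\[
\Delta_j=\E[e^n\mid\cG,(w_i)_{i\le j}]-\E[e^n\mid\cG,(w_i)_{i<j}] .
\]
By orthogonality and \eqref{eq:small},
\begin{equation}\label{eq:mart}
\sum_j\E\norm{\Delta_j}^2\le N,\qquad\sum_j\E\norm{C\Delta_j}^2=o(N).
\end{equation}
Since $R$ is $\cG$-measurable, $R\Delta_j$ vanishes before $j$, and its value at $j$ is
\[
\beta_j=w_j-\E[w_j\mid\cG,(w_i)_{i<j}] .
\]

Suppose that $\Ent(w\mid\cG)/N$ stays bounded below along a subsequence. A distribution on a fixed finite set has small entropy when it has small variance. By the chain rule, $N^{-1}\sum_j\E\beta_j^2$ therefore stays bounded below as well. The $\beta_j$ are uniformly bounded. Together with \eqref{eq:mart} and Markov's inequality, this gives $a>0$ and $t_n\to0$ such that
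\[
\Gamma=\{j:\ |\beta_j|\ge a,\ \norm{\Delta_j}\le1/a,\ \norm{C\Delta_j}\le t_n\}
\]
has expected size at least $aN$. No point of $\Gamma$ is a pivot of $F^n$, because $w$ vanishes on the pivots.

Form $J$ from the echelon basis of $F^n$ and the additional columns $R\Delta_j/\beta_j$, $j\in\Gamma\cap\Lambda_0$. Its columns are bounded, and they start at distinct points of the set \eqref{eq:Lambda}. Since $\Delta_j-R\Delta_j\in F^n$, we can write $\Delta_j/\beta_j=Jz_j$, where $z_j$ has coefficient $1$ on column $j$ and $0$ on the other additional columns. In particular, $\|\sum_j\lambda_jz_j\|\ge\norm\lambda$ for all coefficients $\lambda$.

The matrix with columns $CJz_j$ has column norms at most $t_n/a$, so at least half of its singular values are at most $2t_n/a$. Hence
\[
\E\,\nu_{2t_n/a}(CJ)\ge\tfrac12\,\E|\Gamma\cap\Lambda_0|\ge\tfrac12\eta aN .
\]
This contradicts Theorem \ref{thm:tri}.
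\end{proof}

We can now prove the two theorems of this section.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
We first approximate $e^n$ by a vector of low entropy. Let $\bar e=\E[e^n\mid\cG,w]$ and $y=e^n-\bar e$. Then $y\in F^n$, $\norm y\le2\sqrt N$ and $\E\norm{Cy}^2=o(N)$. Let $F_t^n$ be the span of the singular vectors of $C|_{F^n}$ with singular values at most $t$. By Lemma \ref{lem:block}, we can fix $t$ so that $\E\dim F_t^n\cdot\log(5/\epsilon)\le\epsilon N$ for large $n$.

The distance from $y$ to $F^n_t$ is at most $\norm{Cy}/t$. The ball of radius $2\sqrt N$ in $F^n_t$ has an $\epsilon\sqrt N$-net of at most $(5/\epsilon)^{\dim F^n_t}$ points. Let $\hat e$ be $\bar e$ plus the net point nearest to $y$. Then
\begin{equation}\label{eq:approx}
\norm{\hat e}\le3\sqrt N,\qquad\E\norm{e^n-\hat e}\le(\epsilon+o(1))\sqrt N .
\end{equation}

Let $\cF$ be generated by the marks, the selection, and the patches $X_B$ on the blocks that are \emph{not} selected. Given $\cF$, the space $F^n$ is determined by the list of blocks in $Q_n$ with $X'_B\notin\Omega_B$. This list has conditional entropy at most $h_2(\epsilon)N$, where $h_2$ is the binary entropy function. With Lemma \ref{lem:zero}, we obtain
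\begin{equation}\label{eq:lowent}
\Ent(\hat e\mid\cF)\le(h_2(\epsilon)+\epsilon+o(1))N .
\end{equation}

Let $\zeta_i=X_i-\E X_0$ on the selected blocks contained in $Q_n$, and let $\zeta_i=0$ elsewhere. Given $\cF$, the blocks of $\zeta$ are independent, centred, and of norm at most $2q+1$. Hoeffding's lemma gives, for every fixed $v$,
\[
\E[e^{\ip v\zeta}\mid\cF]\le e^{(2q+1)^2\norm v^2/2}.
\]
Apply the variational formula for $\cK$ to the conditional law of $(\hat e,\zeta)$ and the product of its marginals. The mutual information is at most $\Ent(\hat e\mid\cF)$, so for every real $\lambda$,
\[
\lambda\,\E\ip{\hat e}\zeta\le\Ent(\hat e\mid\cF)+\tfrac92\lambda^2(2q+1)^2N .
\]
Optimizing $\lambda$ and using \eqref{eq:approx} and \eqref{eq:lowent}, we find
\[
\limsup_n\frac{|\E\ip{e^n}\zeta|}N\le\epsilon+3(2q+1)\sqrt{2(h_2(\epsilon)+\epsilon)} .
\]
The marks and the selection are independent of $(X,X')$, so the left side equals
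\[
\eta\,\Prob(0\notin G)\,\big|\E[e_0(X_0-\E X_0)]\big| .
\]
Since $q$ and $\eta$ were fixed before $\epsilon$, letting $\epsilon\to0$ gives $\E[e_0(X_0-\E X_0)]=0$. Exchanging the roles of $X$ and $X'$ gives $\E[e_0(X'_0-\E X_0)]=0$. The difference of these two identities is $\E e_0^2=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $Y=c*X$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. The pair is stationary and $c*X'=Y$. By Theorem \ref{thm:unique}, $X=X'$, so $X_0$ is almost surely a function of $Y$. Bounded Lipschitz functions of finitely many coordinates are dense in $L^2$ of the law of $Y$. Clipping such an approximation to $[0,1]$ gives $\Phi$.

(b) Each noise coordinate enters at most $|A|$ windows. The noise therefore changes the root mean square error by at most $\operatorname{Lip}(\Phi)|A|^{1/2}\sigma$. Only $O(n)$ pixels have windows that leave $Q_n$, and at these we output $0$. The last assertion holds because the posterior mean is at least as accurate as this estimator.

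(c) Since $|\widehat c\,|$ is even, we may assume $U'=-U'$. Fix a real kernel $c_0$ whose transform is smooth, even, $[0,1]$-valued, compactly supported in $U'$, and nonzero on a set of measure greater than $D$. By the local form of Wiener's lemma \cite{Rudin}, $\widehat c_0/\widehat c$, extended by zero, is the transform of some $a\in\ell^1(\Z^2)$. Then
\[
a*b=c_0*X+\sigma\,a*Z ,
\]
and the last term has standard deviation at most $\sigma'=\sigma/\inf_{U'}|\widehat c\,|$ at each pixel. Part (a), applied to $c_0$, gives $\E\Var(X_0\mid b)\le\inf_\epsilon(\epsilon+K_\epsilon\sigma')^2$, with constants that do not depend on $c$. Finally, martingale convergence shows that $\cE_n(\sigma)\to\E\Var(X_0\mid b)$.
\end{proof}

\begin{remark}
Consider a Gaussian blur of width $w$, whose transfer function is the periodization of $e^{-w^2\norm\xi^2/2}$, and suppose $D<\pi/4$. Taking $U'$ to be a disc in (c) shows that, for fixed $\epsilon>0$, the limiting error tends to zero as $w\to\infty$ at noise level $e^{-(2\pi D+\epsilon)w^2}$. The smallest singular value of this blur is of order $e^{-\pi^2w^2}$.
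\end{remark}

\section{Sharpness of the Threshold}\label{sec:conv}

We now show that $D$ is the exact threshold for piecewise affine generators. These include networks built from convolutions, ReLU, maxima, thresholds and clipping, with Gaussian or uniform latent variables.

\begin{theorem}\label{thm:converse}
Let $X$ be given by \eqref{eq:gen}, where $g$ is affine on each of finitely many Borel pieces, and $W_0$ has a bounded density and finite variance. If $c\in\ell^1(\Z^2)$ and $|S|<D$, then $\E\Var(X_0\mid c*X)>0$. In particular, $\inf_{n\ge1,\,\sigma\ge0}\cE_n(\sigma)>0$.
\end{theorem}

\begin{proof}
Let $w$ be the vector of the $m(n+2r_0)^2$ latent coordinates that affect $Q_n$, and let $\lambda$ list the piece used at each pixel. There are $e^{O(N)}$ such lists, and $X_{Q_n}=a_\lambda+A_\lambda w$.

Choose $q$ and $\gamma>0$ with $\kappa(Q_q)/(q+2r_0)^2>|S|+2\gamma$. Pack $Q_n$ with $q\times q$ squares separated by gaps of $2r_0$ pixels. The rows of $A_\lambda$ belonging to these squares form a block diagonal matrix. Its blocks come from a finite list, and their ranks are i.i.d.\ with mean $\kappa(Q_q)$. So there is $t>0$ such that, with probability tending to one, $A_\lambda$ has at least $(|S|+2\gamma)N$ singular values that are at least $t$. Call such a list $\lambda$ good.

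Szeg\H o's theorem for multilevel Toeplitz matrices \cite{Tyrt} states that the singular values of $C|_{\R^{Q_n}}$ are asymptotically distributed like $|\widehat c\,|$. Hence there are maps $C_n$ of rank at most $(|S|+\gamma)N$ with $\|C|_{\R^{Q_n}}-C_n\|\to0$.

Suppose that $X_0$ is a function of $c*X$. Given $0<\epsilon<t/4$, approximate it within $\epsilon$ in $L^2$ by a Lipschitz function $\Phi$ of a finite window $A$. As in \eqref{eq:small}, the vectors $c*X$ and $C_nX_{Q_n}$ differ by $o(\sqrt N)$ on $Q_n+A$. Sliding $\Phi$ over $C_nX_{Q_n}$ therefore recovers $X_{Q_n}$ within $2\epsilon\sqrt N$, with probability at least $1/2$ for large $n$. With probability at least $1/4$, this happens together with $\lambda$ being good and $\norm w\le K\sqrt N$, where $K$ does not depend on $\epsilon$.

Fix a good $\lambda$. The kernel of $C_nA_\lambda$ contains a subspace of dimension at least $\gamma N$ on which $\norm{A_\lambda v}\ge t\norm v$. Among latent vectors with list $\lambda$, the estimate is constant on each translate of this subspace. The successful vectors in one translate thus form a set of diameter at most $4\epsilon\sqrt N/t$. By Fubini's theorem and \eqref{eq:vol}, the successful vectors with list $\lambda$ and norm at most $K\sqrt N$ have volume at most $e^{\pi(K^2+1)N}(4\epsilon/t)^{\gamma N}$.

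The density of $w$ is at most $e^{O(N)}$. Summing over $\lambda$ gives
\[
\tfrac14\le e^{K_1N}(4\epsilon/t)^{\gamma N},
\]
with $K_1$ independent of $\epsilon$. This is false for small $\epsilon$ and large $n$. The last assertion follows because $b$ is a function of $c*X$ and independent noise.
\end{proof}

\section{Kernel Estimation without Symbology}\label{sec:blind}

Higher-order spectra identify a kernel up to a shift \cite{LR}. For a band-limited blur, this shift could in principle be a fraction of a pixel. The following argument rules that out.

\begin{theorem}\label{thm:blind}
Let the manifold prior be known, with $X_0$ nonconstant. Consider kernels $c\in\ell^1(\Z^2)$ with $\sum_ic_i=1$ and connected passband. Almost surely, one realization of $b=c*X+\sigma Z$ on $\Z^2$ determines $\sigma$, and determines $c$ up to an integer translation. Hence it determines $\E[X\mid b]$ up to translation. If $|S|>D$, the mean square error per pixel of this estimate, after alignment, tends to zero with $\sigma$.
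\end{theorem}

\begin{proof}
The field $b$ is a factor of the finitely dependent field $(X,Z)$. It is therefore ergodic, and one realization determines its law. Suppose that $(c,\sigma)$ and $(c',\sigma')$ give the same law.

By Marcinkiewicz's theorem \cite{Lukacs}, a law with only finitely many nonzero cumulants is Gaussian or degenerate. So $X_0$ has nonzero cumulants of arbitrarily large orders $k\ge3$. For such $k$, finite dependence makes the $k$-th cumulant spectrum of $X$ a nonzero trigonometric polynomial on the torus $\{\xi_1+\dots+\xi_k=0\}$. It is thus nonzero on a dense set. Blurring multiplies it by $\prod_l\widehat c(\xi_l)$, and Gaussian noise does not change it. By continuity,
\begin{equation}\label{eq:poly}
\prod_{l=1}^k\widehat c(\xi_l)=\prod_{l=1}^k\widehat{c'}(\xi_l)\qquad\text{whenever }\xi_1+\dots+\xi_k=0\text{ in }\T^2 .
\end{equation}

Setting all but two frequencies to zero gives $|\widehat c\,|=|\widehat{c'}|$. Setting all but three to zero shows that $\chi=\widehat{c'}/\widehat c$ satisfies $\chi(\xi+\xi')=\chi(\xi)\chi(\xi')$ whenever all three arguments lie in $S$. Hence $\chi(\xi)=e^{\mathrm ia\cdot\xi}$ near $0$, for some $a\in\R^2$.

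Now take $k$ large and every $\xi_l=(2\pi/k,0)$ in \eqref{eq:poly}. This gives $a_1\in\Z$, and likewise $a_2\in\Z$. The function $\chi(\xi)e^{-\mathrm ia\cdot\xi}$ is locally constant on the connected set $S$, so it equals $1$. Thus $c'$ is an integer translate of $c$, and comparing variances gives $\sigma'=\sigma$. The last assertion follows from Theorem \ref{thm:main}.
\end{proof}

\section{The Role of the Prior and Further Extensions}\label{sec:role}

\paragraph{The variance term.}
The MEM functional \eqref{eq:mem} does not reach the threshold, even with the true prior. For the uniform prior on $\{0,1\}^N$, the recovery formula of \cite{MEM} applies the logistic function to a vector in the range of $C^T$. If the matrix $C$ has rank $m$, the rounded estimate therefore takes at most $\sum_{l\le m}\binom Nl$ values. For $m\le(1/2-\epsilon)N$, this is an exponentially small fraction of all barcodes; compare \cite{DT}. Yet this prior has $D=0$, so \eqref{eq:gibbs} succeeds for every nonzero kernel.

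\paragraph{Strides.}
Invariance under all pixel shifts cannot be weakened to periodicity. Let the even rows of an image be i.i.d.\ uniform and the odd rows be zero, so that there is half a degree of freedom per pixel. Blur along the rows with a passband of measure $3/4$. The rows decouple, and Theorem \ref{thm:converse}, applied to an i.i.d.\ uniform image, shows that they cannot be recovered. For generators with upsampling layers, the dimension alone therefore does not decide the question.

\paragraph{Open problems.}
The window estimator of Theorem \ref{thm:main} costs a fixed amount of work per pixel, but we have no bound on the size of its window or on the rate in \eqref{eq:headline}. We have proved the converse only for piecewise affine generators. It remains open for curved ones, and we have not treated the critical case $|S|=D$. Theorem \ref{thm:blind} is an identifiability statement, and it does not say how large a finite image must be.

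\section{Conclusion}

For stationary, finitely dependent manifold priors, any summable blur that passes a fraction of the frequencies larger than the dimension of the prior can be inverted stably, uniformly in the size of the image. For the piecewise affine generators of Theorem \ref{thm:converse}, no fraction smaller than the dimension suffices. As far as this threshold is concerned, a deterministic blur does as well as a random measurement matrix, wherever its passband lies. Such a prior, when known and nonconstant, also calibrates a normalized kernel with connected passband from one infinite image, and so takes over the role of the finder pattern.

\begin{thebibliography}{99}

\bibitem{ABDKR} G. Alberti, H. B\"olcskei, C. De Lellis, G. Koliander and E. Riegler. Lossless analog compression. \emph{IEEE Trans. Inform. Theory} 65, 2019.

\bibitem{Arveson} W. Arveson. Analyticity in operator algebras. \emph{Amer. J. Math.} 89, 1967.

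\bibitem{BJPD} A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. \emph{Proc. ICML}, 2017.

\bibitem{BSW} A. Borichev, M. Sodin and B. Weiss. Spectra of stationary processes on $\Z$. In \emph{50 Years with Hardy Spaces}, Birkh\"auser, 2018.

\bibitem{CFG} E. Cand\`es and C. Fernandez-Granda. Super-resolution from noisy data. arXiv:1211.0290.

\bibitem{DJM} D. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{DJHS} D. Donoho, I. Johnstone, J. Hoch and A. Stern. Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 1992.

\bibitem{DT} D. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. arXiv:0807.3590.

\bibitem{Eisenbud} D. Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Chapter 15. Springer, 1995.

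\bibitem{Furstenberg} H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Math. Systems Theory} 1, 1967.

\bibitem{HL} H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. \emph{Acta Math.} 99, 1958.

\bibitem{HS} M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. \emph{Ann. of Math.} 175, 2012.

\bibitem{JP} S. Jalali and H. V. Poor. Universal compressed sensing for almost lossless recovery. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{KRCH} M. King-Roskamp, G. Rioux, R. Choksi and T. Hoheisel. On the computational and statistical efficiency of the empirical maximum entropy on the mean method. arXiv:2608.27705.

\bibitem{Landau} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.

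\bibitem{LMT} H. Levinson, V. Markel and N. Triantafillou. Inversion of band-limited discrete Fourier transforms of binary images: uniqueness and algorithms. arXiv:2112.05855.

\bibitem{LR} K. S. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. \emph{Ann. Statist.} 10, 1982.

\bibitem{LS} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica} 13, 1993.

\bibitem{Lukacs} E. Lukacs. \emph{Characteristic Functions}, 2nd edition. Griffin, 1970.

\bibitem{Moitra} A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. arXiv:1408.1681.

\bibitem{MC} V. Morgenshtern and E. Cand\`es. Super-resolution of positive sources: the discrete setup. arXiv:1504.00717.

\bibitem{Renyi} A. R\'enyi. On the dimension and entropy of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.} 10, 1959.

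\bibitem{MEM} G. Rioux, R. Choksi, T. Hoheisel, P. Mar\'echal and C. Scarvelis. The maximum entropy on the mean method for image deblurring. arXiv:2002.10434.

\bibitem{Rudin} W. Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.

\bibitem{Tyrt} E. Tyrtyshnikov. A unifying approach to some old and new theorems on distribution and clustering. \emph{Linear Algebra Appl.} 232, 1996.

\bibitem{VCGHS} Y. Vaisbourd, R. Choksi, A. Goodwin, T. Hoheisel and C.-B. Sch\"onlieb. Maximum entropy on the mean and the Cram\'er rate function in statistical estimation and inverse problems: properties, models, and algorithms. arXiv:2211.05205.

\bibitem{WV} Y. Wu and S. Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58, 2012.

\end{thebibliography}

\end{document}
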